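# One Trial Point: A Short Proof of the Two-Gap Bound for Decentralized Optimization over Affine Sets

Claude

*Autonomous unpublished manuscript*

**Abstract** Jha proved that, for decentralized minimization of smooth strongly convex functions over an intersection of private affine sets, the dual condition number is at most $\kappa\chi/\sigma$. Here $\kappa$ and $\chi$ are the condition numbers of the objective and the network, and $\sigma$ is the constraint gap. His proof passes through conjugate duality, a spectral lemma for operator products and three facts about Friedrichs angles. We prove the same theorem, with the same constants, using none of these. One application of the definition of $\sigma$ lifts each dual direction to a short primal direction, and one trial point along that direction gives strong convexity of the dual. We also give self-contained proofs that the bound is attained and that the accelerated dual method has the stated complexity.

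**Keywords** Decentralized optimization · Linear regularity · Dual conditioning · Accelerated methods · Gossip algorithms

**Mathematics Subject Classification** 90C25 · 90C60 · 65K05

## 1 Introduction

Consider $n\ge2$ agents at the vertices of a connected graph. A smooth strongly convex function $f_i$ and an affine set $X_i\subseteq\mathbb R^d$ are known to agent $i$ alone. By passing messages along edges, the agents are to solve

$$\min_{x\in\mathbb R^d}\ \frac1n\sum_{i=1}^n f_i(x)\qquad\text{subject to}\qquad x\in X:=\bigcap_{i=1}^nX_i. \tag{P}$$

The main estimate of Jha [7, Thm. 5.3] concerns the dual obtained by relaxing agreement between the agents. It bounds the condition number of that dual by $\kappa\chi/\sigma$, where $\sigma$ measures how well the distances to the $X_i$ control the distance to $X$. The bound is attained [7, Thm. 5.5], and it yields a method using $O(\sqrt{\kappa\chi/\sigma}\log\frac1\varepsilon)$ communication rounds [7, Thm. 6.2].

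### 1.1 The difficulty

The hard part is strong convexity of the dual, which holds only on a subspace $\mathcal Y$. In [7] this subspace is described as the orthogonal complement of a kernel, and the modulus as a smallest nonzero eigenvalue. Estimating it takes five steps.

1. Pass to isometric coordinates, and invoke the duality between smoothness and strong convexity under conjugation.
2. Split off the network by a lemma on the kernel, range and spectrum of a product $ARA$ [7, Lem. 5.2].
3. Express the remaining eigenvalue through the Friedrichs cosine $c_F$ of two orthogonal complements.
4. Remove the complements by the theorem $c_F(U,V)=c_F(U^\perp,V^\perp)$ [5].
5. Identify $1-c_F^2$ with $\sigma$ [7, Prop. 3.4], following Reich and Zalas [10].

### 1.2 The trial point

We describe $\mathcal Y$ as an image instead. Its elements are the vectors $\mathbf Au$, where $\mathbf A$ is the square root of the gossip operator and $u$ is a direction along which every agent stays feasible. The dual function is a maximum over such directions, so any single $u$ gives a lower bound on it. It is enough to find a short $u$ with a prescribed image, and the definition of $\sigma$ supplies one directly.

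### 1.3 Contributions

As in the three theorems of [7] just quoted, the local sets are affine.

1. **The main estimate** (Lemma 3.1 and Theorem 4.1). We prove every assertion of [7, Thm. 5.3] from the definitions. Lemma 3.1 and the displays (4.2)–(4.4) replace all five steps above.
2. **Sharpness** (Theorem 4.2). We verify Jha's extremal family by writing down two eigenvectors. The kernel of the dual Hessian need not be computed.
3. **Complexity** (Theorem 5.3). We deduce [7, Thm. 6.2] for the unchanged algorithm. The absolute constant $c_0$, bounded there by $9$, is below $1.27$ here.

No proof below relies on a cited result.

### 1.4 What is and is not new

The theorems, the extremal family and the algorithm are Jha's. Our contribution is the shorter argument, which Table 1 compares with his.

| Task | In [7] | Here |
|---|---|---|
| Use the objective | isometric coordinates, conjugate duality theorem | expansion (4.2), one trial point |
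| Use the network | spectral lemma for $ARA$ | definition of $\gamma$, at one vector |
| Use the constraints | three facts about $c_F$ | definition of $\sigma$, at one point |
| Show sharpness | Rayleigh quotient, kernel computation | two eigenvectors |
| Bound the iterates | cited rate, then extrapolation estimate | potential that bounds the oracle point |

**Table 1** The two proofs.

We know of no earlier proof of the exact estimate other than that of [7]. Bauschke, Khan and Moursi [4] have recently given a short proof of the identity in step 4. That leaves the other four steps in place, whereas we do not need the identity at all.

Yarmoshik et al. [14] obtain a communication bound of the same shape for a different method and oracle. They use a singular-value estimate for a stacked constraint matrix [15, Lem. 2], which carries additional absolute constants. Obzherin et al. [9] treat a related problem with two interacting constraint blocks, again through Friedrichs angles. The accelerated dual approach with Chebyshev gossip is due to Scaman et al. [12]. Rogozin et al. [11, §6] applied it to identical affine sets.

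The individual devices we use are familiar.

- The inequality $\sigma\le1-t$ in Lemma 3.1 is one half of the identification in step 5, whose operator form appears in [2, 10]. We prove the half we need in one line.
- Bounding an operator through short preimages is the stable decomposition idea of subspace correction methods [13].
- Comparing a maximum with quadratics is the usual proof of the conjugate duality theorem [16, §3.5].
- Lemma 5.1 is standard [1, 12]. Lemma 5.2 is Nesterov's theorem [8, §2.2], proved with the usual potential; see [3, 6].

### 1.5 Notation

We write $|\cdot|$ for the Euclidean norm on $\mathbb R^d$, $P_U$ for the orthogonal projector onto a subspace $U$, and $T_K$ for the Chebyshev polynomial of the first kind of degree $K$. A differentiable function $\phi$ on a Euclidean space is *$\mu$-strongly convex and $L$-smooth* if

$$\tfrac\mu2\|h\|^2\le\phi(x+h)-\phi(x)-\langle\nabla\phi(x),h\rangle\le\tfrac L2\|h\|^2\qquad\text{for all }x,h.$$

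## 2 Setting

**Assumption 2.1 (Objective)** Every $f_i:\mathbb R^d\to\mathbb R$ is $\mu$-strongly convex and $L$-smooth, where $0<\mu\le L$. We put $\kappa:=L/\mu$.

**Assumption 2.2 (Constraints)** The sets $X_i$ are affine and have a common point $x^\circ$. The direction subspaces of $X_i$ and $X$ are denoted by $X_i^0$ and $X^0=\bigcap_iX_i^0$.

**Assumption 2.3 (Network)** The matrix $W\in\mathbb R^{n\times n}$ is symmetric, its kernel is $\operatorname{span}\{\mathbf 1\}$, and its nonzero eigenvalues lie in $[\gamma,\omega]$ with $\gamma>0$. We put $\chi:=\omega/\gamma$.

In [7], $\gamma$ and $\omega=1$ are the extreme nonzero eigenvalues. Allowing general bounds saves a rescaling in Section 5.

**Product space.** Give $\mathcal H:=(\mathbb R^d)^n$ the inner product $\langle x,y\rangle:=\frac1n\sum_i\langle x_i,y_i\rangle$, with norm $\|\cdot\|$. Let $\mathrm Jz:=(z,\dots,z)$ and

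$$F(x):=\frac1n\sum_if_i(x_i),\qquad\mathcal X:=\prod_iX_i,\qquad\mathcal X_0:=\prod_iX_i^0,\qquad\mathcal C:=\mathrm J\mathbb R^d.$$

The function $F$ is $\mu$-strongly convex and $L$-smooth. Its minimizer over $\mathcal X\cap\mathcal C$ is $\mathrm Jx^\star$, where $x^\star$ solves (P).

Define $(\mathbf Wx)_i:=\sum_jW_{ij}x_j$ and $\mathbf A:=\mathbf W^{1/2}$. Then $\ker\mathbf A=\mathcal C$. If $u\in\mathcal H$ has mean $m=\frac1n\sum_iu_i$, then $P_{\mathcal C}u=\mathrm Jm$, so Assumption 2.3 gives

$$\gamma\|u-\mathrm Jm\|^2\le\|\mathbf Au\|^2\le\omega\|u\|^2. \tag{2.1}$$

**The dual.** For $y\in\mathcal H$ let $\ell(x,y):=F(x)+\langle y,\mathbf Ax\rangle$, and put

$$x(y):=\operatorname*{arg\,min}_{x\in\mathcal X}\ell(x,y),\qquad\Psi(y):=-\min_{x\in\mathcal X}\ell(x,y),\qquad\mathcal Y:=\mathbf A\mathcal X_0 .$$

The minimizer exists and is unique by strong convexity. Since $\mathcal X=\mathrm Jx^\circ+\mathcal X_0$, we also have $\mathcal Y=\mathbf A\mathcal X$.

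**Remark 2.4** These are the objects of [7, Thm. 5.3]. There $\Psi(y)$ is written as $(F+\iota_{\mathcal X})^*(-\mathbf Ay)$, and $\mathcal Y$ is the orthogonal complement in $\mathcal C^\perp$ of $\{y\in\mathcal C^\perp:\mathbf Ay\perp\mathcal X_0\}$. Now $\mathbf Ay\perp\mathcal X_0$ means $y\perp\mathbf A\mathcal X_0$, and $\mathbf A\mathcal X_0\subseteq\mathcal C^\perp$. So the two definitions of $\mathcal Y$ agree. The hypothesis $\mathcal X_0\not\subseteq\mathcal C$ made there says that $\mathcal Y\ne\{0\}$.

## 3 The constraint gap

The *constraint gap* [7, Def. 3.1] is the largest $\sigma\in[0,1]$ such that

$$\sigma\operatorname{dist}^2(z,X)\le\frac1n\sum_i\operatorname{dist}^2(z,X_i)\qquad\text{for all }z\in\mathbb R^d. \tag{3.1}$$

It is positive, because $\operatorname{dist}^2(z,X)$ and the right-hand side are positive semidefinite quadratic forms in $z-x^\circ$ with the same kernel $X^0$.

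**Lemma 3.1 (Short lifts)** *Every $\eta\in\mathcal Y$ can be written as $\eta=\mathbf Au$ with $u\in\mathcal X_0$ and $\sigma\gamma\|u\|^2\le\|\eta\|^2$.*

*Proof* Write $\eta=\mathbf Au$ with $u\in\mathcal X_0$, and let $m$ be the mean of $u$. Subtracting $\mathrm JP_{X^0}m\in\mathcal X_0\cap\ker\mathbf A$ from $u$, we may assume $m\perp X^0$. The case $u=0$ is trivial, so we scale $u$ and $\eta$ to make $\|u\|=1$. Put $t:=|m|^2=\langle u,\mathrm Jm\rangle$.

The point $z=x^\circ+m$ is at distance $|m|$ from $X$, and $x^\circ+tu_i\in X_i$. Thus (3.1) gives

$$\sigma t\le\|\mathrm Jm-tu\|^2=t-2t^2+t^2=t(1-t).$$

Hence $\sigma\le1-t$; for $t=0$ this holds because $\sigma\le1$. By (2.1),

$$\|\eta\|^2\ge\gamma\|u-\mathrm Jm\|^2=\gamma(1-t)\ge\sigma\gamma.\qquad\square$$

**Remark 3.2** Comparing $\mathrm Jm$ with $u$ itself would give only $\sigma/(1+\sigma)$ in place of $\sigma$. The exact constant comes from using $tu$, the multiple of $u$ nearest to $\mathrm Jm$.

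## 4 Dual conditioning

### 4.1 The main estimate

**Theorem 4.1 (Dual conditioning; [7, Thm. 5.3] for $\omega=1$)** *Under Assumptions 2.1–2.3:*

*(i) $\Psi$ is convex and $\frac\omega\mu$-smooth on $\mathcal H$, and in particular on $\mathcal C^\perp$.*

*(ii) $\nabla\Psi(y)=-\mathbf Ax(y)\in\mathcal Y$ for all $y$, and $\Psi|_{\mathcal Y}$ is $\frac{\sigma\gamma}L$-strongly convex.*

*(iii) If $\mathcal Y\neq\{0\}$, the ratio $\kappa_{\rm dual}$ of the best smoothness and strong convexity constants of $\Psi|_{\mathcal Y}$ is at most $\kappa\chi/\sigma$.*

*(iv) $\|x(y+\eta)-x(y)\|\le\frac{\sqrt\omega}\mu\|P_{\mathcal Y}\eta\|$ for all $y,\eta\in\mathcal H$. Thus $x(y)$ is determined by $P_{\mathcal Y}y$ and is $\frac{\sqrt\omega}\mu$-Lipschitz in $y$.*

*Proof* *Expansion.* Fix $y$ and put $x:=x(y)$. The points of $\mathcal X$ are the $x-h$ with $h\in\mathcal X_0$. By minimality, the gradient of $\ell(\cdot,y)$ at $x$ is orthogonal to $\mathcal X_0$. Therefore

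$$\tfrac\mu2\|h\|^2\le D(h):=\ell(x-h,y)-\ell(x,y)\le\tfrac L2\|h\|^2\qquad(h\in\mathcal X_0). \tag{4.1}$$

For any $\eta\in\mathcal H$ we have $-\ell(x-h,y+\eta)=\Psi(y)-D(h)-\langle\eta,\mathbf A(x-h)\rangle$. Maximizing over $h$ gives

$$R(\eta):=\Psi(y+\eta)-\Psi(y)+\langle\mathbf Ax,\eta\rangle=\max_{h\in\mathcal X_0}\big\{\langle\eta,\mathbf Ah\rangle-D(h)\big\}. \tag{4.2}$$

*(i).* Take $h=0$ for a lower bound, and use (2.1) and (4.1) for an upper bound:

$$0\le R(\eta)\le\max_{r\ge0}\big\{\sqrt\omega\,\|\eta\|\,r-\tfrac\mu2r^2\big\}=\frac\omega{2\mu}\|\eta\|^2. \tag{4.3}$$

So $\Psi$ is differentiable, convex and $\frac\omega\mu$-smooth, with $\nabla\Psi(y)=-\mathbf Ax$.

*(ii).* This gradient lies in $\mathcal Y$ because $\mathbf A\mathcal X=\mathcal Y$. Given $\eta\in\mathcal Y$, take $u$ from Lemma 3.1 and try $h=\frac{\sigma\gamma}Lu$ in (4.2):

$$R(\eta)\ge\frac{\sigma\gamma}L\|\eta\|^2-\frac{(\sigma\gamma)^2}{2L}\|u\|^2\ge\frac{\sigma\gamma}{2L}\|\eta\|^2. \tag{4.4}$$

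*(iii).* Divide the constant in (i) by the constant in (ii).

*(iv).* Write $x(y+\eta)=x-h$. The lower bound in (4.1), applied at $y$ and at $y+\eta$, shows that both $\ell(x-h,y)-\ell(x,y)$ and $\ell(x,y+\eta)-\ell(x-h,y+\eta)$ are at least $\frac\mu2\|h\|^2$. Adding them and using $\mathbf Ah\in\mathcal Y$,

$$\mu\|h\|^2\le\langle\eta,\mathbf Ah\rangle\le\sqrt\omega\,\|P_{\mathcal Y}\eta\|\,\|h\|.\qquad\square$$

The main theorem is now proved. The rest of the paper treats its sharpness and its algorithmic consequence.

### 4.2 The bound is attained

Let $n\ge4$ be even, and let $s\in\{\pm1\}^n$ have zero sum. Given $\gamma\in(0,1]$, let $W$ be any matrix that satisfies Assumption 2.3 with $\omega=1$, has $1$ as an eigenvalue, and obeys $Ws=\gamma s$. One example is $I-\frac1n\mathbf 1\mathbf 1^\top-\frac{1-\gamma}nss^\top$.

Given $0<\mu\le L$ and $\psi\in(0,\pi/4]$, define in $\mathbb R^3$

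$$a_i:=\cos\psi\,e_2+s_i\sin\psi\,e_3,\qquad X_i:=a_i^\perp,\qquad f_i(z):=\tfrac12\langle z,Hz\rangle-\langle g_i,z\rangle,$$

where $H:=\operatorname{diag}(\mu,L,L)$ and the $g_i$ are arbitrary.

**Theorem 4.2 (Extremal family; [7, Thm. 5.5])** *This instance has constraint gap $\sigma=\sin^2\psi$. Its dual is quadratic, and the largest and smallest nonzero eigenvalues of the dual Hessian are $1/\mu$ and $\sigma\gamma/L$. Hence $\kappa_{\rm dual}=\kappa\chi/\sigma$ occurs for all $\kappa\ge1$, $\chi\ge1$ and $\sigma\in(0,\frac12]$.*

*Proof* We have $X=\mathbb Re_1$ and $\frac1n\sum_i\langle a_i,z\rangle^2=z_2^2\cos^2\psi+z_3^2\sin^2\psi$. So $\sigma=\sin^2\psi$.

Let $P:=P_{\mathcal X_0}$, and let $H$ act blockwise on $\mathcal H$. Since $H$ preserves each $X_i$, we have $x(y)=H^{-1}P(g-\mathbf Ay)$. The dual Hessian is therefore $M=\mathbf AH^{-1}P\mathbf A$. It is self-adjoint with range in $\mathcal Y$, so by Theorem 4.1 its nonzero eigenvalues lie in $[\sigma\gamma/L,\,1/\mu]$. We exhibit both endpoints.

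Choose $\xi\ne0$ with $W\xi=\xi$. The vector $c:=(\xi_ie_1)_i$ satisfies $\mathbf Ac=Pc=c$ and $Hc=\mu c$. Thus $Mc=c/\mu$.

Next let $b_i:=\cos\psi\,e_3-s_i\sin\psi\,e_2$, so that $e_1,b_i$ is an orthonormal basis of $X_i$. Then $(\mathbf Wb)_i=-\gamma s_i\sin\psi\,e_2$ and $P_{X_i}e_2=-s_i\sin\psi\,b_i$. Hence $P\mathbf Wb=\sigma\gamma\,b$, and in particular $\mathbf Ab\ne0$. Since $Hb=Lb$, we get $M(\mathbf Ab)=\frac{\sigma\gamma}L\mathbf Ab$. $\square$

## 5 The algorithm and its complexity

From now on $\omega=1$, and $W_{ij}=0$ for distinct nonadjacent agents $i,j$. One multiplication by $\mathbf W$ then costs one communication round. Agent $i$ has the local oracle

$$\mathcal O_i(a):=\operatorname*{arg\,min}_{z\in X_i}\{f_i(z)+\langle a,z\rangle\}.$$

### 5.1 Two standard accelerations

Neither lemma in this subsection involves the constraints. We include their proofs so that every constant can be checked.

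Let $K:=\lceil\gamma^{-1/2}\rceil$. For $\gamma<1$ put

$$\delta:=1\Big/T_K\Big(\frac{1+\gamma}{1-\gamma}\Big),\qquad\widetilde W:=I-\delta\,T_K\Big(\frac{(1+\gamma)I-2W}{1-\gamma}\Big).$$

For $\gamma=1$ put $\delta:=0$ and $\widetilde W:=W$. In both cases $\widetilde W$ is a polynomial of degree $K$ in $W$, so the associated operator $\widetilde{\mathbf W}$ on $\mathcal H$ can be applied in $K$ rounds.

**Lemma 5.1 (Chebyshev gossip)** *$\widetilde W$ satisfies Assumption 2.3 with the interval $[1-\delta,1+\delta]$. Moreover $\delta<0.27$ and $\frac{1+\delta}{1-\delta}<1.73$.*

*Proof* The case $\gamma=1$ is clear. Otherwise $\operatorname{arccosh}\frac{1+\gamma}{1-\gamma}=2\operatorname{artanh}\sqrt\gamma\ge2\sqrt\gamma$. Since $T_K(\cosh\theta)=\cosh K\theta$, this gives $\delta\le1/\cosh2<0.27$ and $\frac{1+\delta}{1-\delta}\le\coth^21<1.73$. The polynomial defining $\widetilde W$ vanishes at $0$. It maps $[\gamma,1]$ into $[1-\delta,1+\delta]$ because $|T_K|\le1$ on $[-1,1]$. $\square$

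**Lemma 5.2 (Nesterov's method)** *Let $\phi$ be $\nu$-strongly convex and $\Lambda$-smooth on a Euclidean space, with $0<\nu\le\Lambda$ and minimizer $y^\star$. Put $q:=\sqrt{\nu/\Lambda}$ and $\beta:=\frac{1-q}{1+q}$. Starting from $v^0=y^0$, let*

$$y^{k+1}=v^k-\Lambda^{-1}\nabla\phi(v^k),\qquad v^{k+1}=y^{k+1}+\beta(y^{k+1}-y^k).$$

*Then $\|v^k-y^\star\|^2\le(\frac\Lambda\nu+1)(1-q)^k\|y^0-y^\star\|^2$ for all $k\ge0$.*

*Proof* Translate and scale so that $y^\star=0$, $\phi(0)=0$, $\Lambda=1$ and $\nu=q^2$. Put

$$p^k:=(1+q)v^k-y^k,\qquad V_k:=\phi(y^k)+\tfrac12\|p^k\|^2.$$

Omit the superscript $k$ and write $g:=\nabla\phi(v)$. The recursion gives $p^{k+1}=y^{k+1}-(1-q)y=r-g$, where

$$r=(1-q)(v-y)+qv=(1-q)p+q(qv).$$

Smoothness gives $\phi(y^{k+1})\le\phi(v)-\frac12\|g\|^2$, so $V_{k+1}\le\phi(v)-\langle g,r\rangle+\frac12\|r\|^2$.

Convexity gives $\phi(v)-\langle g,v-y\rangle\le\phi(y)$, and strong convexity gives $\phi(v)-\langle g,v\rangle\le-\frac{q^2}2\|v\|^2$. Use these with the first expression for $r$, and convexity of $\|\cdot\|^2$ with the second:

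$$\phi(v)-\langle g,r\rangle\le(1-q)\phi(y)-\tfrac{q^3}2\|v\|^2,\qquad\tfrac12\|r\|^2\le\tfrac{1-q}2\|p\|^2+\tfrac{q^3}2\|v\|^2.$$

Adding, $V_{k+1}\le(1-q)V_k$.

Finally, $qv^k=\frac1{1+q}(qy^k)+\frac q{1+q}p^k$ is a convex combination of two vectors whose squared norms are at most $2V_k$. Hence

$$q^2\|v^k\|^2\le2V_k\le2(1-q)^kV_0\le(1-q)^k(1+q^2)\|y^0\|^2.\qquad\square$$

### 5.2 CANDA

Given $\hat\sigma\in(0,\sigma]$, set $\Lambda:=(1+\delta)/\mu$ and $\nu:=(1-\delta)\hat\sigma/L$, and define $q,\beta$ as in Lemma 5.2. Jha's method CANDA [7, Alg. 1] starts from $z^0=w^0=0\in\mathcal H$ and iterates

$$x_i^k=\mathcal O_i\big((\widetilde{\mathbf W}w^k)_i\big),\qquad z^{k+1}=w^k+\Lambda^{-1}x^k,\qquad w^{k+1}=z^{k+1}+\beta(z^{k+1}-z^k). \tag{5.1}$$

In this subsection $\Psi$, $x(\cdot)$ and $\mathcal Y$ are formed with $\widetilde{\mathbf A}:=\widetilde{\mathbf W}^{1/2}$ in place of $\mathbf A$. By Lemma 5.1 and Theorem 4.1, $\Psi|_{\mathcal Y}$ is $\nu$-strongly convex and $\Lambda$-smooth. Let $y^\star$ be its minimizer.

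**Theorem 5.3 (Complexity; [7, Thm. 6.2])** *Under Assumptions 2.1–2.3, the iterates (5.1) satisfy $x_i^k\in X_i$ and*

$$\frac1n\sum_i|x_i^k-x^\star|^2\le C\Big(1-\sqrt{\frac{\hat\sigma}{1.73\,\kappa}}\Big)^k,\qquad C:=\frac{1+\delta}{\mu^2}\Big(\frac\Lambda\nu+1\Big)\|y^\star\|^2,$$

*where $\Lambda/\nu\le1.73\,\kappa/\hat\sigma$. For $0<\varepsilon\le\sqrt C/2$, the left-hand side is at most $\varepsilon^2$ after*

$$O\Big(\sqrt{\kappa/\hat\sigma}\,\log\tfrac{\sqrt C}\varepsilon\Big)\ \text{oracle calls per agent and}\quad O\Big(\sqrt{\kappa\chi/\hat\sigma}\,\log\tfrac{\sqrt C}\varepsilon\Big)\ \text{communication rounds.}$$

*Proof* The vector $\nabla\Psi(y^\star)=-\widetilde{\mathbf A}x(y^\star)$ lies in $\mathcal Y$ and is orthogonal to $\mathcal Y$, so it vanishes. Thus $x(y^\star)\in\mathcal X\cap\mathcal C$. Since $\ell(\cdot,y^\star)=F$ on $\mathcal C$, it follows that $x(y^\star)=\mathrm Jx^\star$.

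Put $y^k:=\widetilde{\mathbf A}z^k$ and $v^k:=\widetilde{\mathbf A}w^k$. The minimization defining $x(v^k)$ splits over the agents, so $x^k=x(v^k)\in\mathcal X$. Applying $\widetilde{\mathbf A}$ to the updates in (5.1) gives the recursion of Lemma 5.2 for $\Psi$, started at $0$. It stays in $\mathcal Y$ because all gradients lie there. By Theorem 4.1(iv) and Lemma 5.2,

$$\|x^k-\mathrm Jx^\star\|^2\le\frac{1+\delta}{\mu^2}\|v^k-y^\star\|^2\le C(1-q)^k.$$

Lemma 5.1 gives $q^{-2}=\Lambda/\nu\le1.73\,\kappa/\hat\sigma$. Any $k\ge q^{-1}\log(C/\varepsilon^2)$ achieves the accuracy, and an iteration costs one oracle call per agent and $K\le2\sqrt\chi$ rounds. $\square$

**Remark 5.4 (The constant)** In [7, (6.2)] the factor $1+\delta$ in $C$ is replaced by a constant $c_0\le(1+2\beta)^2\le9$. Our value meets that bound. Indeed $q^2\le\frac{1-\delta}{1+\delta}$, and therefore

$$\delta\le\frac{1-q^2}{1+q^2}\le\frac{2(1-q^2)}{(1+q)^2}=2\beta.$$

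## 6 Concluding remarks

Each factor in the modulus $\sigma\gamma/L$ comes from one use of its own definition. The error bound (3.1) is applied at $x^\circ+m$, the network inequality (2.1) at $u$, and smoothness of the objective at $x-\frac{\sigma\gamma}Lu$. In the extremal family all three are equalities when $u=b$, which explains why the product cannot be improved.

The argument uses affineness to rescale $u$ and to move along it without leaving $\mathcal X$. It therefore does not settle the extension to general convex sets posed in [7, Open Problem 6.7].

## References

1. Arioli, M., Scott, J.: Chebyshev acceleration of iterative refinement. Numerical Algorithms **66**(3), 591–608 (2014)
2. Badea, C., Grivaux, S., Müller, V.: The rate of convergence in the method of alternating projections. arXiv:1006.2047 (2010)
3. Bansal, N., Gupta, A.: Potential-function proofs for first-order methods. arXiv:1712.04581 (2017)
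4. Bauschke, H.H., Khan, A., Moursi, W.M.: A short proof of Friedrichs angle duality. arXiv:2612.05052 (2026)
5. Deutsch, F.: The angle between subspaces of a Hilbert space. In: Singh, S.P. (ed.) Approximation Theory, Wavelets and Applications, pp. 107–130. Kluwer (1995)
6. d'Aspremont, A., Scieur, D., Taylor, A.: Acceleration methods. arXiv:2101.09545 (2021)
7. Jha, S.: Two spectral gaps: Decentralized optimization over intersections of local convex sets. Preprint, Optimization Online (2026)
8. Nesterov, Y.: Introductory Lectures on Convex Optimization: A Basic Course. Kluwer, Boston (2004)
9. Obzherin, E., Khomchenko, I., Shelegeda, N., Nguyen, N.T., Yarmoshik, D., Rogozin, A., Gasnikov, A.: Decentralized optimization with cross-coupled mixed affine constraints. arXiv:2609.33021 (2026)
10. Reich, S., Zalas, R.: The optimal error bound for the method of simultaneous projections. Journal of Approximation Theory **223**, 96–107 (2017)
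11. Rogozin, A., Yarmoshik, D., Kopylova, K., Gasnikov, A.: Decentralized strongly-convex optimization with affine constraints: Primal and dual approaches. arXiv:2207.04555 (2022)
12. Scaman, K., Bach, F., Bubeck, S., Lee, Y.T., Massoulié, L.: Optimal algorithms for smooth and strongly convex distributed optimization in networks. In: ICML, PMLR **70**, 3027–3036 (2017)
13. Xu, J.: Iterative methods by space decomposition and subspace correction. SIAM Review **34**(4), 581–613 (1992)
14. Yarmoshik, D., Nguyen, N.T., Rogozin, A., Gasnikov, A.: Complexity of decentralized optimization with mixed affine constraints. arXiv:2602.04479 (2026)
15. Yarmoshik, D., Rogozin, A., Kiselev, N., Dorin, D., Gasnikov, A., Kovalev, D.: Decentralized optimization with coupled constraints. In: ICLR (2025). arXiv:2407.02020
16. Zălinescu, C.: Convex Analysis in General Vector Spaces. World Scientific (2002)
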